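# The Birthday and Double Dixie Cup Problems with Noisy Same-Cluster Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query-based $K$-means algorithms begin by collecting a few points from each cluster. We determine the cost of this step in polynomial time when same-cluster answers are persistently noisy and the data contain outliers. Suppose that each of $K$ clusters holds at least a fraction $\beta$ of the points, and that we want $m\ge2$ points from each of any $g$ clusters. For every fixed noise level, the query complexity is
$$\beta^{-3}(g/K)^{1/m}+gm/\beta$$
up to a factor $\beta^{-o(1)}$. The upper bound is unconditional. The lower bound holds for all adaptive polynomial-time algorithms under the planted clique hypothesis. For nearly balanced clusters and any constant fraction of outliers, finding two points of a common cluster thus takes $K^{5/2}$ queries, finding a fixed number $m$ takes $K^{3-1/m}$, and the double Dixie cup problem takes $K^3+mK^2$. Earlier polynomial-time methods use about $K^4$ queries. The main step is a direct product theorem: for hitting one cluster $m$ times, $q$ noisy queries are worth no more to an efficient algorithm than the labels of about $q\beta^2$ random points.

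## 1 Introduction

$K$-means clustering is hard to approximate, but it becomes tractable if one may ask whether two points lie in the same optimal cluster. Ashtiani et al. [1] introduced this model for data with a margin. Ailon et al. [2] obtained a $(1+\epsilon)$-approximation without the margin, and Gamlath et al. [3] added guarantees on accuracy.

Chien, Pan and Milenkovic [4] observed that the task reduces to coupon collecting when no cluster is very small. A few random points of a cluster locate its centroid [5], so it suffices to sample until every cluster has been seen $m$ times. This is the double Dixie cup problem [6]. For noisy answers and outliers, they cluster the sample with an algorithm of Mazumdar and Saha [7]. When the other parameters are fixed, this takes $O(K^4\log^2K)$ queries, regardless of the number $n$ of points.

Later polynomial-time algorithms have a start-up cost of the same order. It is $\tilde O(K^4)$ for balanced clusters [8], and $\tilde O(\beta^{-4})$ for clusters of size $\beta n$ [9]. In quasi-polynomial time, $\tilde O(\beta^{-2})$ queries suffice, since the inefficient algorithm of [7] finds all clusters of logarithmic size in a sample of $\tilde O(1/\beta)$ points. This leaves open how much a noisy coupon costs an efficient collector.

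### 1.1 Our Contributions

Each cluster has at least $\beta n$ points, and each answer is wrong with probability $p_e\in(0,1/2)$. Put $\Delta=1-2p_e$. For $m\ge2$ and $1\le g\le K$, the problem $\mathrm{Dixie}(m,g)$ asks for $m$ points from each of $g$ distinct clusters, grouped by cluster. The case $g=K$ is the double Dixie cup problem, and $g=1$ is the $m$-fold birthday problem [10].

**Theorem 1.1 (Upper bound).** Let $\delta\in(0,1)$ and $\Lambda=\log\frac{2m}{\beta\Delta\delta}$. Suppose that $n\ge C\big(\frac{\Lambda}{\beta^2\Delta^4}+\frac m\beta\big)$ for a sufficiently large absolute constant $C$. Then a polynomial-time algorithm solves $\mathrm{Dixie}(m,g)$ with probability at least $1-\delta$ using
$$O\left(\frac{\Lambda^3}{\Delta^6\beta^3}\Big(\frac gK\Big)^{1/m}+\frac{\Lambda\,gm}{\Delta^2\beta}\right)$$
queries.

**Theorem 1.2 (Matching lower bound).** Assume the planted clique hypothesis (Hypothesis 2.2). Fix $p_e\in(0,1/2)$ and $\omega,\eta\in(0,1)$. Let $\beta\to0$, with $K\beta\le1-\omega$ and $\beta^{-2}\le n\le\beta^{-O(1)}$. Every adaptive polynomial-time algorithm that solves $\mathrm{Dixie}(m,g)$ on all instances with probability at least $2/3$ makes
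$$\Omega\left(\beta^{-3+\eta}\Big(\frac gK\Big)^{1/m}+\frac{gm}\beta\right)$$
queries. The parameters $K,g,m$ may depend on $\beta$.

The condition $K\beta\le1-\omega$ leaves room for outliers. Taking $\beta=(1-\omega)/K$, so that at most a fraction $\omega$ of the points are outliers, gives the following complexities up to factors $K^{o(1)}$.

| Goal | Classical coupons | Noisy queries in polynomial time |
|---|---|---|
| two points of one cluster | $K^{1/2}$ | $K^{5/2}$ |
| $m$ points of one cluster, $m$ fixed | $K^{1-1/m}$ | $K^{3-1/m}$ |
| $m$ points of each of $g$ clusters, $m$ fixed | $K(g/K)^{1/m}$ | $K^3(g/K)^{1/m}$ |
| $m$ points of every cluster, $m\le K^{O(1)}$ | $mK$ | $K^3+mK^2$ |

For fixed $m$, every coupon therefore costs $K^2$ queries. Once logarithmically many points of each cluster are known, the price drops to the noiseless price $K$.

Theorem 1.2 follows from a statement about a single hidden cluster.

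**Theorem 1.3 (Direct product theorem).** Assume Hypothesis 2.2, and fix $p_e$, $m\ge1$ and $\eta>0$. Let each of $n\le\beta^{-O(1)}$ points belong to a cluster $\mathcal C$ independently with probability $\beta$, and let all other points be outliers. Suppose that an efficient adaptive algorithm makes at most $q$ queries and outputs a set $Y$ of at most $y$ points. Then, for all sufficiently small $\beta$,
$$P\{|Y\cap\mathcal C|\ge m\}\le\beta^{-\eta}\,(q\beta^3+y\beta)^m .$$

Up to the factor $\beta^{-\eta}$, this is the success probability of learning $q\beta^2$ random labels and guessing $y$ further points.

We also obtain the query exponent of $K$-means with unrestricted outliers.

**Corollary 1.4 (Query $K$-means).** Let the outliers be placed arbitrarily, and let $\epsilon\in(0,1)$.

(a) Put $m=\lceil2/(\epsilon\delta)\rceil$, and let $n,\Lambda$ be as in Theorem 1.1. A polynomial-time algorithm finds a $(1+\epsilon)$-approximation with probability at least $1-\delta$ using $O\big(\frac{\Lambda^3}{\Delta^6\beta^3}+\frac{K\Lambda}{\Delta^2\beta\epsilon\delta}\big)$ queries.

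(b) Under the assumptions of Theorem 1.2, a polynomial-time algorithm that achieves any finite approximation factor with probability at least $2/3$ needs $\beta^{-3+\eta}$ queries for all small $\beta$. This holds even on the real line.

In the notation of [4], $\beta=(1-p_o)/(\alpha K)$, where $\alpha$ is the imbalance and $p_o$ is the fraction of outliers. For fixed $\alpha,p_o,p_e$, part (a) replaces $\tilde O(K^4/(\epsilon\delta))$ by $\tilde O(K^3+K^2/(\epsilon\delta))$. The bound stated in [4] has a milder dependence on $\alpha$ and $p_o$, but it assumes geometrically separated outliers. Part (b) does not cover that case.

The difficulty in Theorem 1.2 is that the algorithm chooses which clusters to collect. A birthday algorithm succeeds on a given cluster with probability only about $1/K$. Within its budget it can also afford many points of very high query degree, and such a point leaks information about the membership of every other point in its cluster. Hardness of detecting a cluster is therefore not enough.

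Our proof has three steps. First, forward and reverse hypercontractivity turn planted clique hardness into bounds on events of inverse-polynomial probability. Second, random hashing transfers these bounds to adaptive algorithms of bounded query degree. Third, we guess which points of high degree are the first $m$ to lie in the cluster. What these points leak changes each prior membership probability by only a constant factor.

The closest lower bounds concern the detection of one planted clique of density $\beta$. Rácz and Schiffer [11] showed that $\tilde\Theta(\beta^{-2})$ queries are needed with unlimited computation. Mardia, Asi and Chandrasekher [12] gave an efficient algorithm with $\tilde O(\beta^{-3})$ queries and a conditional lower bound for nonadaptive rectangular query patterns. Huleihel et al. [13] conjectured the cubic barrier for dense subgraphs. Mardia, Verchand and Wein [14] proved it for nonadaptive low-degree tests for cliques, and we adopt their division of points by query degree.

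Several other ingredients have precedents. Hardness amplification for planted clique is due to Hirahara and Shimizu [15] and to Nagda and Raghavendra [16], and Lemma 4.2 follows the noise-operator approach of [16]. Mapping points to random vertices appears in [17], edge cloning and diagonal planting in [18], and adding known clusters in [19]. Our algorithm compares points through common neighbors, as in [7, 20].

## 2 Background and Problem Formulation

A set $\mathcal X$ of $n$ points consists of disjoint clusters $\mathcal C_1,\dots,\mathcal C_K$, each of size at least $\beta n$, and of outliers. Write $u\sim v$ if the distinct points $u,v$ lie in a common cluster. The oracle returns $\mathcal O(u,v)=1$ with probability $1-p_e$ if $u\sim v$, and with probability $p_e$ otherwise. Answers for different unordered pairs are independent. A repeated query returns the same answer, so we assume that no query is repeated. The algorithm is given $K,\beta,p_e$, and query bounds are worst-case.

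In $\mathrm{Dixie}(m,g)$ the points have no coordinates. In the $K$-means problem they form a multiset in $\mathbb R^d$. The goal is to choose $K$ centers $\mathbf C$ that minimize
$$\phi(\mathcal X_t;\mathbf C)=\sum_{x\in\mathcal X_t}\min_{c\in\mathbf C}\|x-c\|^2,\qquad \mathcal X_t=\bigcup_i\mathcal C_i .$$
The $\mathcal C_i$ are assumed to be an optimal clustering of $\mathcal X_t$. Let $c(\mathcal A)$ be the mean of $\mathcal A$, and put $\phi^*(\mathcal A)=\phi(\mathcal A;c(\mathcal A))$.

**Lemma 2.1 (Centroid lemma [4, 5]).** If $\mathcal S$ is a uniformly random $s$-subset of $\mathcal A$, then $\mathbb E\,\phi(\mathcal A;c(\mathcal S))\le(1+1/s)\,\phi^*(\mathcal A)$.

Let $G(N,p,k)$ be the random graph $G(N,p)$ with a clique added on a uniformly random $k$-set. As in [17], we assume hardness at every constant edge density.

**Hypothesis 2.2 (Planted clique).** Fix $p\in(0,1/2]$ and $c_0>0$, and let $k=k(N)\le N^{1/2-c_0}$. No family of randomized circuits of size $N^{O(1)}$ distinguishes $G(N,p)$ from $G(N,p,k)$ with both error probabilities tending to zero along an infinite sequence of $N$.

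An algorithm is *efficient* if it is a family of randomized oracle circuits of size polynomial in the relevant parameter, which is $1/\beta$, $N$ or $B$ below. We allow coins of arbitrary bias, since fair coins simulate them with exponentially small error.

**Definition 2.3 (One-cluster model).** Given priors $(\pi_w)_{w\in\mathcal X}$, each point $w$ belongs to $\mathcal C$ independently with probability $\pi_w$, and all other points are outliers. In the *empty model*, all points are outliers.

## 3 Algorithmic Solutions

Put $Z(u,v)=(\mathcal O(u,v)-p_e)/\Delta$. Then $|Z|\le1/\Delta$ and $\mathbb EZ(u,v)=\mathbf 1\{u\sim v\}$. A *sample of rate* $\rho$ contains each point independently with probability $\rho$. For a large absolute constant $C_0$, set
$$r=\Big\lceil \frac{C_0\Lambda}{\Delta^2}\Big\rceil,\quad m_0=\min(m,r),\quad x=\Big(\frac gK\Big)^{1/m_0},\quad t=\lceil C_0\Lambda\rceil,\quad L=\frac{C_0\Lambda}{\beta^2\Delta^4}.$$

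> **Algorithm 1: Noisy coupon collection**
>
> **Phase 1 (seeding).**
> 1. Let $U$ be the union of $t$ independent samples of rate $2m_0x/(\beta n)$. Let $W$ be an independent sample of rate $L/n$.
> 2. Query all pairs of distinct points in $U\times W$.
> 3. Link $u,v\in U$ if $\sum_{w\in W\setminus\{u,v\}}Z(u,w)Z(v,w)\ge\beta L/4$.
> 4. Using a fixed order of $\mathcal X$, take the first $g$ connected components of size at least $m_0$. Let $A_j$ consist of the first $m_0$ points of the $j$-th one. If $m_0=m$, output $A_1,\dots,A_g$.
>
> **Phase 2 (growth).**
>
> 5. Draw an independent sample $V$ of rate $C_0(m+\Lambda)/(\beta n)$.
> 6. Let $V_j$ consist of $V\cap A_j$ and of all $v\in V\setminus A_j$ for which most answers $\mathcal O(v,u)$, $u\in A_j$, equal $1$. Output $m$ points of each $V_j$.

The algorithm gives up if a step is impossible, or if $|U|>4tm_0x/\beta$, $|W|>2L$ or $|V|>2C_0(m+\Lambda)/\beta$.

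The large sample $W$ serves only as a reference and is never clustered. The sample $U$ need only be as large as the coupon problem requires.

**Lemma 3.1 (Partial Dixie cup).** With probability at least $1-ge^{-t/4}$, at least $g$ clusters have $m_0$ or more points in $U$.

**Lemma 3.2 (Links).** With probability at least $1-\delta/4$, the size limits on $U$ and $W$ hold, and $u,v\in U$ are linked exactly when $u\sim v$.

## 4 Lower Bounds

From here on, $p_e$ is fixed. Put $a=1-p_e$ and $b=p_e$. For a fixed integer $J\ge1$, let
$$\Omega=\{0,1\}^J,\qquad \mathsf P=\mathrm{Ber}(a)^{\otimes J},\qquad \mathsf Q=\mathrm{Ber}(b)^{\otimes J},\qquad\theta=(b/a)^J.$$
Then $\theta\le\mathsf P/\mathsf Q\le1/\theta$. Hence $\mathsf R_p=(\mathsf Q-p\mathsf P)/(1-p)$ is a distribution for $0<p\le\theta$.

Consider the channel that replaces a bit $1$ by a sample of $\mathsf P$ and a bit $0$ by a sample of $\mathsf R_p$. It maps $\mathrm{Ber}(p)$ to $\mathsf Q$. Applying it independently to the coordinates of $G\in\{0,1\}^E$ gives $X\in\Omega^E$, and we write $Tf(G)=\mathbb E[f(X)\mid G]$. The first lemma is an instance of forward and reverse hypercontractivity [21, 22].

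**Lemma 4.1.** Fix $\lambda\ge2$ and $\kappa\in(0,1/2)$. There is $p\in(0,\theta/2]$ such that, for every finite set $E$, every $f:\Omega^E\to[0,1]$ with mean $\mu>0$ under $\mathsf Q^{\otimes E}$, and $G\sim\mathrm{Ber}(p)^{\otimes E}$,
$$\mathbb E\,(Tf(G))^{\lambda}\le\mu^{\lambda/(1+\kappa)},\qquad\mathbb E\,(Tf(G))^{-1}\le\mu^{-1/(1-\kappa)}.$$

An *array* has an entry $X_e\in\Omega$ for each unordered pair $e=\{i,j\}\subseteq[N]$, including $i=j$. In the *null array*, the entries are independent with law $\mathsf Q$. In the *planted array*, a uniform $k$-set $S$ is drawn first, and the entries with $e\subseteq S$ have law $\mathsf P$ instead.

**Lemma 4.2 (Rare events and guessing).** Assume Hypothesis 2.2. Fix $J,m\ge1$, $c_0,c>0$ and $\eta\in(0,1)$, and let $m\le k\le N^{1/2-c_0}$. For efficient algorithms and large $N$:

(a) A test that accepts the null array with probability at most $N^{-c}$ accepts the planted array with probability at most $N^{-c/7}$.

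(b) An algorithm given the planted array outputs an $m$-subset of $S$ with probability at most $N^\eta(k/N)^m$.

Fix $\gamma\in(0,1/5]$. For an integer $B$, put $D=\lfloor B^{2-2\gamma}\rfloor$. A query algorithm is *light* if it makes at most $D^2$ queries and uses each point in at most $D$ of them.

**Lemma 4.3 (Light algorithms).** Assume Hypothesis 2.2. Fix $\gamma$, $m\ge1$, $c>0$ and $\eta\in(0,1)$. Consider a one-cluster model on $B^{O(1)}$ points with all priors at most $1/B$. For efficient light algorithms, as $B\to\infty$:

(a) A test that accepts the empty model with probability at most $B^{-c}$ accepts the one-cluster model with probability $o(1)$.

(b) An algorithm outputs an $m$-subset of $\mathcal C$ with probability at most $B^{-m+\eta}$.

The Supplement proves these lemmas and derives the theorems from them.

**Remark 4.1.** Our reduction hides a cluster among the outliers. We do not prove Theorem 1.2 for instances without outliers, and we do not determine the optimal dependence on $\Delta$.

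## Supplement

### S.1 Proof of Theorem 1.1

*Proof of Lemma 3.1.* Generate each of the $t$ samples by first sampling at rate $2m_0/(\beta n)$ and then keeping each point with probability $x$. After the first step, the count of a given cluster is binomial with mean at least $2m_0$. It is therefore at least $m_0$ with probability at least $1/2$. After the second step, the count is at least $m_0$ with probability at least $x^{m_0}/2=g/(2K)$. These events are independent over clusters and samples.

Divide the clusters into $g$ families, each of size at least $\lfloor K/g\rfloor\ge K/(2g)$. A given family has no successful cluster with probability at most $e^{-t/4}$. A union bound finishes the proof. ∎

*Proof of Lemma 3.2.* We have $\mathbb E|U|\le2tm_0x/\beta$, and this bound is at least $t$ because $x\ge1/K\ge\beta$. By Chernoff bounds, with probability at least $1-\delta/8$, both size limits hold and $|W\cap\mathcal C_i|\ge\beta L/2$ for all $i$. Fix such $U$ and $W$.

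For given $u,v$, the terms $Z(u,w)Z(v,w)$ are independent and at most $\Delta^{-2}$ in absolute value. Their sum has mean $0$ if $u\not\sim v$, and mean at least $\beta L/2-2\ge3\beta L/8$ if $u\sim v$. By Hoeffding's inequality, it deviates from its mean by $\beta L/8$ or more with probability at most
$$2\exp(-\beta^2\Delta^4L/256)=2e^{-C_0\Lambda/256}.$$
Since $|U|\le C_0^2e^{O(\Lambda)}$, a union bound over pairs proves the lemma for large $C_0$. ∎

When the conclusions of both lemmas hold, $A_1,\dots,A_g$ lie in distinct clusters. This proves correctness for $m\le r$.

For Phase 2, let $A_j^*$ be the sets that Step 4 would select from the true partition of $U$. They are independent of the oracle noise, and they equal the $A_j$ when all links are correct. A majority vote against $A_j^*$ errs with probability at most $e^{-r\Delta^2/2}$. Chernoff bounds and a union bound show that, except with probability $\delta/4$, the size limit on $V$ holds, every cluster has at least $m$ points in $V$, and all these votes are correct. Each $V_j$ is then the intersection of $V$ with the cluster of $A_j$. Since $ge^{-t/4}\le\delta/4$, the total failure probability is at most $\delta$.

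Phase 1 makes at most $|U||W|=O(m_0\Lambda^2x/(\beta^3\Delta^4))$ queries, where $m_0\le r$ and $x\le(g/K)^{1/m}$. Phase 2 runs only if $m>r\ge\Lambda$, and it makes at most $gr|V|=O(gm\Lambda/(\beta\Delta^2))$ queries. ∎

### S.2 Proof of Lemma 4.1

We show that every positive $f$ satisfies
$$\|Tf\|_\lambda\le\|f\|_{1+\kappa},\qquad\|Tf\|_{-1}\ge\|f\|_{1-\kappa},\tag{1}$$
where $\|F\|_s=(\mathbb EF^s)^{1/s}$. By continuity, (1) extends to nonzero $f\ge0$. The lemma then follows, because $\mathbb Ef^{1+\kappa}\le\mu\le\mathbb Ef^{1-\kappa}$ when $0\le f\le1$.

*One coordinate.* Scale $f$ so that $\mathbb E_{\mathsf Q}f=1$, and put $v=\mathrm{Var}_{\mathsf Q}f$. Then $f\le b^{-J}$. The constants $c_1,C_1>0$ below depend only on $J,p_e,\lambda,\kappa$.

Write $Tf(1)=\mathbb E_{\mathsf P}f=1+u$. We have $1+u\in[\theta,1/\theta]$, and $u^2\le v/\theta$ by Cauchy–Schwarz. Also $Tf(0)=1-pu/(1-p)\in[1/2,2]$ for $p\le\theta/2$. Thus $Tf$ takes values in a fixed compact subinterval of $(0,\infty)$. It has mean $1$ and variance $pu^2/(1-p)\le2pv/\theta$. Taylor's theorem gives
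$$\mathbb E(Tf)^\lambda\le1+C_1pv,\qquad\mathbb E(Tf)^{-1}\le1+C_1pv .$$

On $(0,b^{-J}]$, the function $z^{1+\kappa}$ is strongly convex and $z^{1-\kappa}$ is strongly concave. Hence $\mathbb Ef^{1+\kappa}\ge1+c_1v$ and $\mathbb Ef^{1-\kappa}\le1-c_1v$. It follows that
$$\|f\|_{1+\kappa}^\lambda\ge1+c_1v,\qquad\|f\|_{1-\kappa}^{-1}\ge1+c_1v .$$
So (1) holds for $p=\min(\theta/2,c_1/C_1)$.

*Tensorization.* Write $T=T_1T_2$, where $T_1$ acts on the first coordinate and $T_2$ on the rest. The one-coordinate case, Minkowski's inequality and induction give, in this order,
$$\|T_1T_2f\|_\lambda\le\big\|\,\|T_2f\|_{L^{1+\kappa}(X_1)}\big\|_{L^\lambda(G_2)}\le\big\|\,\|T_2f\|_{L^\lambda(G_2)}\big\|_{L^{1+\kappa}(X_1)}\le\|f\|_{1+\kappa}.$$
With $(-1,1-\kappa)$ in place of $(\lambda,1+\kappa)$, all three inequalities reverse. The middle one is then the reverse Minkowski inequality with exponent $-1/(1-\kappa)$, applied to $(T_2f)^{1-\kappa}$. ∎

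### S.3 Proof of Lemma 4.2

We first treat arrays without diagonal entries, and prove (a) with $c/2$ in place of $c/7$. The channel maps $G(N,p)$ to the null array and $G(N,p,k)$ to the planted array. We may assume that the algorithm first relabels $[N]$ at random, so that its success probability is the same for every $S$.

We use one observation twice. Fix $S$, and let $f$ take values in $[0,1]$ and have mean at least $\mu$ in the array planted on $S$. The edges inside $S$ are always present, and all other edges are independent with law $\mathrm{Ber}(p)$. Average $f$ over the entries inside $S$, and apply Lemma 4.1 to the remaining entries. This gives
$$\mathbb E\big[(Tf(G))^{-1}\mid S\big]\le\mu^{-1/(1-\kappa)}\qquad\text{for }G\sim G(N,p,k).\tag{2}$$

*Part (a).* Let $f(X)$ be the acceptance probability on input $X$. Suppose that, for infinitely many $N$, its null mean is at most $N^{-c}$ and its planted mean exceeds $N^{-c/2}$. Take $p$ from Lemma 4.1 with $\kappa=1/4$ and $\lambda=2$.

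Under $G(N,p,k)$, inequality (2) gives $\mathbb E(Tf)^{-1}\le N^{2c/3}$. Hence $Tf(G)\ge N^{-3c/4}$ with probability $1-o(1)$. Under $G(N,p)$, Markov's inequality gives $Tf(G)\le N^{-7c/8}$ with probability $1-o(1)$.

Given $G$, run the channel and the test $\lceil N^{2c+1}\rceil$ times independently. With probability $1-o(1)$, this estimates $Tf(G)$ to within $N^{-c}$. The estimate distinguishes the two distributions, contradicting Hypothesis 2.2.

*Part (b).* Suppose that the success probability exceeds $\mu=N^\eta(k/N)^m$ for infinitely many $N$. Take $p$ from Lemma 4.1 with $\kappa=\eta/(12m)$ and $\lambda=4(m+1)/\eta$. For an $m$-set $z$, let $f_z(X)$ be the probability that the output is $z$.

By symmetry, the null mean of $f_z$ is at most $1/\binom Nm$. Under $G(N,p)$, Lemma 4.1 and Markov's inequality give
$$P\{Tf_z(G)\ge N^{-m+\eta/3}\}=O\big(N^{\lambda(m\kappa-\eta/3)}\big)=O(N^{-m-1}).$$
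Thus $\max_zTf_z(G)<N^{-m+\eta/3}$ with probability $1-o(1)$.

Under $G(N,p,k)$, apply (2) to $f=\sum_{z\subseteq S}f_z$. Since $\mu\ge N^{-m}$, the right side of (2) is at most $\mu^{-1}N^{2m\kappa}=\mu^{-1}N^{\eta/6}$. So $Tf(G)\ge\mu N^{-\eta/3}$ with probability $1-o(1)$. The sum has at most $k^m$ terms, and hence $\max_zTf_z(G)\ge N^{-m+2\eta/3}$.

With probability $1-o(1)$, a total of $N^{2m+1}$ independent runs estimates every $Tf_z(G)$ to within $N^{-m}$. This again contradicts Hypothesis 2.2.

*Adding the diagonal.* Start from an array without diagonal on $N_0=\lfloor\theta N/2\rfloor$ indices. Draw a uniformly random set $A\subseteq[N]$ whose size has law $k+\mathrm{Bin}(N-k,\theta)$. Give up if $|A|<N_0$, which has probability $e^{-\Omega(N)}$. Otherwise embed the given array by a uniformly random injection $\iota:[N_0]\to A$. Draw the other off-diagonal entries from $\mathsf Q$. Draw the diagonal entries from $\mathsf P$ on $A$ and from $\mathsf R_\theta$ outside $A$.

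Suppose that the input is planted on $S$. Up to total variation $e^{-\Omega(N)}$, the set $\iota(S)$ is a uniform $k$-set, and each other index lies in $A$ independently with probability $\theta$. Since $\theta\mathsf P+(1-\theta)\mathsf R_\theta=\mathsf Q$, the result is the planted array. Pulling an output back through $\iota$ bounds its success probability by
$$N_0^{\eta/2}(k/N_0)^m+e^{-\Omega(N)}\le N^\eta(k/N)^m.$$
This proves (b).

Suppose that the input is null. The off-diagonal entries of the result are then null and independent of the diagonal. Apart from the event of giving up, the diagonal has the same law $\nu$ as in the planted array. For independent uniform $k$-sets $S,S'$,
$$\mathbb E_{\mathsf Q^{\otimes N}}\Big(\frac{d\nu}{d\mathsf Q^{\otimes N}}\Big)^2\le\mathbb E\,\theta^{-|S\cap S'|}\le\Big(1+\frac{k}{\theta N}\Big)^k\le2 .$$
The middle step compares a hypergeometric variable with a binomial one [23, Theorem 4]. By Cauchy–Schwarz, a test as in (a) accepts the constructed array with probability at most $\sqrt2N^{-c/2}\le N_0^{-c/3}$. By the case without diagonal, it accepts the planted array with probability at most $N_0^{-c/6}+e^{-\Omega(N)}\le N^{-c/7}$. ∎

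### S.4 Proof of Lemma 4.3

Put $k=\lfloor B^{1-\gamma}\rfloor$ and $N=kB$. Then $N\le B^2$, $k\le N^{1/2-\gamma/4}$ and $D/N\le2B^{-\gamma}$. Let $J=2s^2$, for a constant $s$ chosen below.

*The simulation.* Independently for each point $w$, let $h(w)$ be uniform in $[N]$ with probability $B\pi_w$, and let $h(w)=\bot$ otherwise. Given an array, answer a query $(u,w)$ as follows.

- If $h(u)=\bot$ or $h(w)=\bot$, return a fresh $\mathrm{Ber}(b)$ bit.
- Otherwise return the next unused bit of $X_{\{h(u),h(w)\}}$. If all $J$ bits have been used, *abort*.

Call the same process with infinitely many bits per entry the *ideal simulation*. The two can be coupled so that they agree until an abort.

For the planted array, put $\mathcal C=h^{-1}(S)$. Given $S$, the points belong to $\mathcal C$ independently, with probabilities $B\pi_w\cdot k/N=\pi_w$. Given $S$ and $h$, each ideal answer is a fresh bit. Its bias is $a$ if both points lie in $\mathcal C$, and $b$ otherwise. So the ideal simulation is exactly the one-cluster model, and its transcript is independent of $(S,h)$ given $\mathcal C$.

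For the null array, the ideal simulation is exactly the empty model, and its transcript is independent of $h$.

*Aborts are rare.* Consider the null array. By the independence just noted, we may fix the graph of queried pairs in the ideal simulation and draw $h$ afterwards. An abort requires more than $2s^2$ edges with the same image. These edges contain a star or a matching with $s$ edges. Otherwise fewer than $2s$ vertices, each of degree less than $s$, would cover them all.

There are at most $2D^2\cdot D^{s-1}$ stars with $s$ edges. The leaves of a given star share an image in $[N]$ with probability at most $N^{-(s-1)}$. There are at most $D^{2s}$ matchings with $s$ edges. The edges of a given matching share an image with probability at most $(2/N^2)^{s-1}$. For large $B$, the abort probability is therefore at most
$$2D^2(D/N)^{s-1}+D^2(2D^2/N^2)^{s-1}\le3B^4(2B^{-\gamma})^{s-1}.$$
Choose $s=s(m,\gamma)$ so that this is at most $N^{-7m}$ for large $B$. Checking whether the simulation aborts is an efficient test. By Lemma 4.2(a), the abort probability on the planted array is at most $N^{-m}\le B^{-m}$.

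*Part (a).* Simulate the test, rejecting on an abort. The null array is accepted with probability at most $B^{-c}\le N^{-c/2}$. By Lemma 4.2(a), the original test accepts the one-cluster model with probability at most $N^{-c/14}+B^{-m}=o(1)$.

*Part (b).* Let $\sigma$ be the success probability. Simulate the algorithm and return the image of its output under $h$. In the ideal simulation, condition on $S$, $\mathcal C$ and the transcript. The values of $h$ on $\mathcal C$ are then independent and uniform in $S$. A successful output thus has $m$ distinct images with probability at least $1-m^2/k\ge1/2$. Lemma 4.2(b) gives
$$\sigma/2-B^{-m}\le N^{\eta/4}(k/N)^m\le B^{-m+\eta/2}.$$
Hence $\sigma\le B^{-m+\eta}$ for large $B$. ∎

### S.5 Proof of Theorem 1.3

We may assume that $\eta<1$ and $q\le\beta^{-3}$. Set
$$\gamma=\frac{\eta}{8m},\qquad B=\Big\lfloor\frac{(b/a)^m}{\beta}\Big\rfloor,\qquad D=\lfloor B^{2-2\gamma}\rfloor .$$
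For small $\beta$ we have $q\le D^2$.

A point becomes *heavy* immediately after its $D$-th query. When the algorithm stops, all remaining points of $Y$ become heavy as well. Rank the heavy points by the time at which they become heavy, breaking ties in a fixed order. Their number is at most
$$H=2q/D+y=O\big(\beta^{-2\gamma}(q\beta^2+y)\big).$$
For $I=\{i_1<\dots<i_m\}$, let $\mathcal E_I$ be the event that the first $m$ heavy points of $\mathcal C$ exist and have ranks $i_1,\dots,i_m$. Then
$$P\{|Y\cap\mathcal C|\ge m\}\le H^m\max_IP(\mathcal E_I).\tag{3}$$
Fix a maximizing $I$. We construct a light algorithm that outputs an $m$-subset of $\mathcal C$ with probability at least $P(\mathcal E_I)$.

*Replacing heavy points by hints.* Give each point $w$ hint bits $\tau_1(w),\dots,\tau_m(w)$. Given $\mathcal C$, these bits are independent of each other and of the oracle. Their bias is $a$ if $w\in\mathcal C$, and $b$ otherwise.

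The new algorithm sees all hints and runs the original algorithm. It guesses that a heavy point lies in $\mathcal C$ exactly when its rank is in $I$, and answers each query as follows.

1. If neither point is heavy, it asks the oracle.
2. If some endpoint is heavy with rank outside $I$, it returns a fresh $\mathrm{Ber}(b)$ bit.
3. If both endpoints are heavy with ranks in $I$, it returns a fresh $\mathrm{Ber}(a)$ bit.
4. If one endpoint is heavy with rank $i_j$ and the other endpoint $w$ is not heavy, it returns $\tau_j(w)$.

When rank $i_m$ appears, it stops and outputs the points with ranks in $I$. If that rank never appears, it fails. Only rule 1 uses the oracle, so the new algorithm is light.

Condition on $\mathcal C$. Suppose that the guess is correct for all heavy points so far. Then the next answer has the same conditional law, given the transcript, as the true oracle's answer. For rule 4 this holds because $\tau_j(w)$ belongs to a single pair and has not been used before. The two executions can therefore be coupled until a guess is wrong or rank $i_m$ appears.

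The event $\mathcal E_I$ says precisely that rank $i_m$ appears and that all guesses through that rank are correct. Hence the new algorithm succeeds with probability at least $P(\mathcal E_I)$.

*Absorbing the hints into the priors.* Fix a value of all hints that maximizes the conditional success probability, and build it into the algorithm. Conditionally on this value, the points still belong to $\mathcal C$ independently, and the oracle noise is unchanged. Every hint vector has probability between $b^m$ and $a^m$, whether or not its point lies in $\mathcal C$. By Bayes' rule, the new priors satisfy
$$\pi_w\le(a/b)^m\beta\le1/B.$$
Lemma 4.3(b) now gives $P(\mathcal E_I)\le B^{-m+\eta/4}$. Substituting in (3),
$$P\{|Y\cap\mathcal C|\ge m\}=O\big(\beta^{-2\gamma m-\eta/4}(q\beta^3+y\beta)^m\big).$$
Since $2\gamma m+\eta/4=\eta/2$, the theorem follows. ∎

### S.6 Proof of Theorem 1.2

Label the points independently. Each of the $K$ cluster labels has probability $\rho=(1+\omega/2)\beta$, and the outlier label has probability $1-K\rho\ge\omega/2$. Since $n\ge\beta^{-2}$, all clusters have at least $\beta n$ points with probability $1-o(1)$. An algorithm as in the theorem therefore succeeds on this distribution with probability at least $2/3-o(1)$. Let $q$ be its number of queries. We bound $q$ from below by each term separately.

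*The first term, for fixed $m$.* Put $\zeta=\eta/2$ and $g'=\lceil g\beta^\zeta\rceil$. Let $Y$ be the union of the first $g'$ output groups, so that $|Y|\le mg'$. On success, $g'$ clusters have $m$ points in $Y$. Hence some $i$ satisfies
$$P\{|Y\cap\mathcal C_i|\ge m\}\ge g'/(2K).$$

By averaging, we can fix all clusters other than $\mathcal C_i$ so that this inequality remains true. Build them into the algorithm, which then simulates all queries involving their points. The remaining points form a one-cluster model with prior
$$\frac{\rho}{1-(K-1)\rho}\in[\beta,\,3\beta/\omega].$$
Theorem 1.3 gives
$$g'/K=O\Big(\beta^{-\zeta/2}\big((q\beta^3)^m+(g'\beta)^m\big)\Big).$$
We have $g'\beta\le2\beta^\zeta$ and $g'\beta\le g'/K$. Since $m\ge2$, it follows that $(g'\beta)^m\le2\beta^\zeta g'/K$, so the second summand contributes $o(g'/K)$. Therefore
$$(q\beta^3)^m=\Omega(\beta^{\zeta/2}g'/K)=\Omega(\beta^{3\zeta/2}g/K).$$
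For small $\beta$, this gives $q\ge\beta^{-3+\eta/2}(g/K)^{1/m}$.

*The first term, for arbitrary $m$.* Let $m^*=\lceil2/\eta\rceil$. The preceding argument covers the finitely many values $m\le m^*$. If $m>m^*$, truncate each output group to $m^*$ points. Since $g/K\ge\beta$,
$$q\ge\beta^{-3+\eta/2}(g/K)^{1/m^*}\ge\beta^{-3+\eta}.$$

*The second term.* This part is unconditional. Give the algorithm noiseless answers, from which it can simulate noisy ones. After each positive answer, also reveal the labels of both points, and call these points *exposed*.

Let $u$ be unexposed. Condition on the transcript and on all other labels. This only forbids certain cluster labels for $u$, and it never forbids the outlier label. Each cluster label of $u$ thus has conditional probability at most $\rho/(1-K\rho)\le3\beta/\omega$.

Consequently, a query exposes new points with probability at most $3\beta/\omega$, and it exposes at most two. Likewise, an output that contains an unexposed point is correct with conditional probability at most $3\beta/\omega$, because $m\ge2$. By Markov's inequality,
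$$\frac23-o(1)\le\frac{6q\beta}{\omega gm}+\frac{3\beta}\omega .$$
Hence $q\ge\omega gm/(12\beta)$ for small $\beta$. ∎

### S.7 Proof of Corollary 1.4

*Part (a).* Run both phases of Algorithm 1 with $g=K$, seed size $m_0=r$ and failure probability $\delta/2$. Output the means of $V_1,\dots,V_K$. The analysis in S.1 applies unchanged and gives the stated query bound. On success, the $V_j$ are the sets $V\cap\mathcal C_i$, and each has at least $m$ points.

Given their sizes, the sets $V\cap\mathcal C_i$ are uniformly random subsets of the clusters. If all sizes are at least $m$, Lemma 2.1 shows that the nonnegative excess
$$\sum_i\big(\phi(\mathcal C_i;c(V\cap\mathcal C_i))-\phi^*(\mathcal C_i)\big)$$
has mean at most $\frac1m\sum_i\phi^*(\mathcal C_i)$. It exceeds $\epsilon\sum_i\phi^*(\mathcal C_i)$ with probability at most $1/(\epsilon m)\le\delta/2$.

*Part (b).* Suppose that $q\le\beta^{-3+\eta}$ along a sequence $\beta\to0$. Put $\zeta=\eta/5$, $M=\lceil\beta^{-\zeta}\rceil$ and $\rho=4M\beta/\omega$. Then $q\le\rho^{-3+\zeta}$ for small $\beta$.

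Place $K-1$ clusters of $\lceil\beta n\rceil$ points each at the positions $-1,\dots,-(K-1)$. At least $\omega n$ points remain, and we divide them as evenly as possible among the positions $1,\dots,M$. In instance $j$, each point at position $j$ joins $\mathcal C_K$ independently with probability $\rho$. All other points at positive positions are outliers.

With probability $1-o(1)$ we have $|\mathcal C_K|\ge\beta n$. The optimum is zero, so a finite approximation factor forces the output $\{-1,\dots,-(K-1),j\}$.

Run the algorithm with $\mathcal C_K$ empty. For some $j$, it produces this output with probability at most $1/M\le\rho^\zeta$. For that $j$, we obtain a test on the points at position $j$ by simulating all other queries. It accepts the empty model with probability at most $\rho^\zeta$. It accepts the one-cluster model with prior $\rho$ with probability at least $2/3-o(1)$.

Take $B=\lfloor1/\rho\rfloor$, $\gamma=\zeta/8$ and $D=\lfloor B^{2-2\gamma}\rfloor$. Let $Y$ be the set of points that this test queries at least $D$ times. Then $|Y|\le2q/D=O(\rho^{-1+3\zeta/4})$. By Theorem 1.3 with $m=1$ and exponent $\zeta/2$, the set $Y$ meets $\mathcal C_K$ with probability $o(1)$.

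Make the test light by answering with a fresh $\mathrm{Ber}(b)$ bit whenever an endpoint has already been queried $D$ times. Its acceptance probability is unchanged in the empty model and changes by $o(1)$ in the one-cluster model. This contradicts Lemma 4.3(a). ∎
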